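# On the Rarity of Polynomial and Square-Root Barrier Certificates for Random Systems over ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier certificates prove safety without computing reachable sets. Wu et al. used homogenization to characterize the exponential-type certificates over unbounded domains that are polynomials or have the form $B_1+\sqrt{1+|x|^2}\,B_2$ with polynomials $B_1,B_2$. Such a characterization helps only when a certificate of this form exists.

We show that one seldom exists. Consider a system of dimension $n\ge2$ and degree $m\ge2$ whose top-degree part is a Kostlan Gaussian field. Over the domain $\mathbb R^n$, the probability that it has such a certificate, of any degree and any constant rate, is at most $Ce^{-cn}$, uniformly in $m$. This holds even if the lower-order terms and the nonempty initial and unsafe sets are chosen after the field is drawn. For fixed $n$ and $m\to\infty$, the probability is $\exp(-\Theta(m^{(n-1)/2}))$. In the latter regime, with high probability, the template fails on safe instances that have a global $\mathcal C^1$ certificate and a polynomial certificate on every bounded domain.

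**Keywords:** Safety · Barrier certificates · Homogenization · Random vector fields

## 1 Introduction

Barrier certificates [14] reduce the safety of a differential equation to inequalities on a single function. For the exponential-type condition of Kong et al. [8], these inequalities are convex, so polynomial certificates can be sought by semidefinite programming (SDP). On compact domains, a certificate that satisfies the inequalities strictly can be approximated by a polynomial one. Converse theorems for differentiable certificates are also known [15].

For unbounded domains, Wu et al. [19] gave complete sum-of-squares characterizations of polynomial certificates and of a larger class involving one square root. They motivate the larger class by the Stone–Weierstrass theorem, which suggests that a $\mathcal C^1$ certificate of the compactified ("homogenized") system can be replaced by a polynomial one. Their completeness is relative to the template. A natural improvement would be to show that the template suffices for typical systems. We prove the opposite.

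Earlier non-existence results are mostly constructions, and mostly concern Lyapunov functions. Ahmadi, Krstic and Parrilo [2] found a globally asymptotically stable system with no polynomial Lyapunov function. Liu and Fitzsimmons [10] found homogeneous examples filling an open part of a two-parameter family. Zhao, Zhao and Gan [20] found an exponentially stable planar quadratic example by passing to leading forms, as we also do. These works do not estimate how common the failure is. Moreover, a barrier certificate may change sign and does not require stability.

For random fields, there are results on planar phase portraits [4], on limit cycles [12], and on counts of equilibria and zeros in high dimension [7,18]. Equilibria alone cannot settle our question, since a gradient system has a monotone polynomial however many equilibria it has. We need connecting trajectories. We know of no earlier bound showing that the probability of having a polynomial certificate tends to zero.

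*Contributions.* Let $\pi_{n,m}$ be the probability that a Kostlan field is the top-degree part of some system with a nonconstant certificate over $\mathbb R^n$ in the template of [19].

1. We prove $\pi_{n,m}\le Ce^{-cn}$ for all $n,m\ge2$, including quadratic systems. This is the main result. (See Sect. 5.)
2. For fixed $n\ge2$ and $m\to\infty$, we prove $\pi_{n,m}=\exp(-\Theta(m^{(n-1)/2}))$. Certificates of degree at most two already attain this order of the exponent. (See Sect. 6.)
3. In the same regime, with high probability, the template misses safe instances that have a global $\mathcal C^1$ certificate. For $n\ge3$, their homogenized systems have a $\mathcal C^1$ certificate but no polynomial one. This refutes the Stone–Weierstrass heuristic, though not the theorems of [19]. (See Sect. 6.)

The first result adapts three known devices: comparison with a planted model [1], second moments for random polynomial systems [18], and matching of Gaussian moments [5]. The other two use the local-pattern and concentration method of Nazarov and Sodin [13].

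*Organization.* Sect. 2 collects the tools and Sect. 3 states the problem. Sect. 4 gives a deterministic obstruction. Sects. 5 and 6 estimate its probability, and Sect. 7 concludes.

## 2 Preliminaries

*Basic Notations.* We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The Lie derivative is $\mathfrak L_fB=\langle\nabla B,f\rangle$, and $u=\sqrt{1+|x|^2}$. Positive constants $C,c$ are absolute, while $C_n,c_n$ depend on $n$. They may change from line to line. Throughout, $n,m\ge2$.

*Kostlan Fields.* A Kostlan field has components
$$F_i(x)=\sum_{|\alpha|=m}\xi_{i,\alpha}\binom m\alpha^{1/2}x^\alpha,\qquad i=1,\dots,n,$$
with independent standard Gaussians $\xi_{i,\alpha}$. Thus $\mathbb E F_i(x)F_j(y)=\delta_{ij}\langle x,y\rangle^m$. We give homogeneous fields the Euclidean inner product of the coordinates $\xi_{i,\alpha}$. Both the law and the inner product are orthogonally invariant.

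*Charts.* A *frame* is a matrix $\omega\in O(n)$, and $d\omega$ is Haar probability measure. Express a homogeneous field $F$ of degree $m$ in the basis $\omega$. For $z\in\mathbb R^{n-1}$, put
$$\Phi(z)=F(1,z/\sqrt m),\qquad \rho=\Phi_1,\qquad g=(\Phi_2,\dots,\Phi_n)-m^{-1/2}\rho z .$$
With $x=r(1,z/\sqrt m)$, $r>0$, and the time change $d\tau=\sqrt m\,r^{m-1}dt$, the equation $\dot x=F(x)$ becomes
$$\frac{dz}{d\tau}=g(z),\qquad \frac{d\log r}{d\tau}=\frac{\rho(z)}{\sqrt m}.\tag{1}$$

Write $\Phi=\sum_\alpha a_\alpha z^\alpha$. For a Kostlan field, the entries of the $a_\alpha$ are independent centred Gaussians of variance $m!/((m-|\alpha|)!\,\alpha!\,m^{|\alpha|})\le1$. Hence $M(F)=\sum_\alpha|a_\alpha|(2n)^{-|\alpha|}$ satisfies
$$\mathbb E M(F)\le2\sqrt n,\qquad \sum_{|\alpha|\ge k}|a_\alpha z^\alpha|\le M(F)(2n|z|)^k\quad\text{for }|z|\le\tfrac1{2n}.\tag{2}$$

*Known Results.* A complex homogeneous field on $\mathbb C^n$ induces a foliation by curves on $\mathbb{CP}^{n-1}$.

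**Theorem 1 (Loray–Rebelo [11]).** *For $n\ge3$ and $m\ge2$, there is a nonempty Euclidean-open set of complex homogeneous fields of degree $m$ for which every regular leaf is dense in $\mathbb{CP}^{n-1}$.*

We also use the following standard facts.

- For $n\ge5$, the upper left $2\times2$ block $T$ of a Haar orthogonal matrix has density $\frac{(n-2)(n-3)}{4\pi^2}\det(I-T^\top T)^{(n-5)/2}$ on $\|T\|<1$ [6].
- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at most $CL\sqrt k$ in $L^k$. Sets at distance $d$ satisfy $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-d^2/4}$ [9].
- For a continuous centred Gaussian process with nonnegative covariance, the probability of being negative on a finite union of compact sets is at least the product of the separate probabilities [16].

## 3 Problem Formulation

*Barrier Certificates.* Consider a polynomial system $\dot x=f(x)$ with domain $\mathcal X$, nonempty initial set $\mathcal I$ and nonempty unsafe set $\mathcal U$. Trajectories are taken on their maximal intervals of existence. A *certificate of rate* $\lambda\in\mathbb R$ is a function $B\in\mathcal C^1(\mathbb R^n)$ with
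$$B\le0\text{ on }\mathcal I,\qquad \inf_{\mathcal U}B>0,\qquad \mathfrak L_fB\le\lambda B\text{ on }\mathcal X.\tag{3}$$
It is necessarily nonconstant. Both synthesis methods of [19] search inside
$$\mathcal S=\{B_1+uB_2\mid B_1,B_2\in\mathbb R[x]\}.$$

**Definition 1.** A homogeneous field $F$ of degree $m$ is *admissible* if there are a polynomial field $f$ with $\deg(f-F)<m$, a real $\lambda$, and a nonconstant $B\in\mathcal S$ such that $\mathfrak L_fB\le\lambda B$ on $\mathbb R^n$. We write $\pi_{n,m}$ for the probability that a Kostlan field is admissible.

The admissible fields form a countable union of semialgebraic sets, which is invariant under positive scaling. If $F$ is not admissible, no sound search in $\mathcal S$ over $\mathbb R^n$ can succeed, however easy the safety problem is.

*Example 1.* Take any $F$ and $R>1$. Let $f=F-ax$ with $a\ge1+R^{m-1}\max_{|x|=1}|F|$. Let $\mathcal I$ be the unit ball and $\mathcal U$ a compact subset of $\{1<|x|\le R\}$. The system is safe, and $|x|^2-1$ is a certificate of rate $-1$ on the ball of radius $R$. Over $\mathbb R^n$, a certificate in $\mathcal S$ can exist only if $F$ is admissible.

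Our question is therefore: **how large is $\pi_{n,m}$?**

## 4 Loops as an Obstruction to Barrier Certificates

A *loop* of $F$ is a nonzero trajectory that tends to the origin at both ends. A *passage* is a trajectory that tends to infinity at both ends. At every point of either one, $F(x)\notin\mathbb Rx$, because the motion on an invariant ray is monotone.

Call $F$ *generic* if the following holds whenever $F(x)\notin\mathbb Rx$: no function $P+|\cdot|\,Q$, with $P,Q$ forms of degrees $d,d-1$ and not both zero, vanishes on the whole trajectory through $x$.

**Lemma 1.** *Almost every $F$ is generic.*

*Proof.* If $P+|x|Q$ vanishes on a trajectory, so does the form $N=P^2-|x|^2Q^2$. This form is nonzero, since $|x|^2$ is not the square of a rational function. For $n=2$ this is impossible, because the trajectory meets infinitely many lines through the origin.

Let $n\ge3$. Let $Z_d$ be the set of complex fields for which there are $x\in\mathbb C^n$ and a nonzero form $N$ of degree $2d$ with $F(x)\wedge x\ne0$ and $\mathfrak L_F^kN(x)=0$ for all $k\ge0$. By Hilbert's basis theorem, finitely many of these equations in $(F,N,x)$ suffice. By Chevalley's theorem, $Z_d$ is constructible.

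For $F\in Z_d$, the leaf through $[x]$ lies in $\{N=0\}$. So $Z_d$ misses the open set of Thm. 1. Being constructible, it lies in a proper algebraic subset, whose real points have measure zero. Take the union over $d$. ∎

**Lemma 2.** *A generic field with a loop is not admissible.*

*Proof.* Let $B=B_1+uB_2$ be nonconstant and $d=\max(\deg B_1,1+\deg B_2)\ge1$. As $r\to\infty$, $r^{-d}B(rx)$ converges to its *leading term* $V=P+|x|Q$, locally in $\mathcal C^1$ away from $0$. Here $P$ and $Q$ are not both zero.

Evaluate $\mathfrak L_fB\le\lambda B$ at $rx$ and divide by $r^{d+m-1}$. Since $m\ge2$, the limit is $\mathfrak L_FV\le0$. Along the loop, $V$ is nonincreasing and tends to $0$ at both ends. Hence it vanishes there, contrary to genericity. ∎

*Remark 1.* The proof uses the inequality only outside a compact set. It also excludes vector certificates [17] with components in $\mathcal S$ and a constant comparison matrix: apply it to a component with the largest $d$.

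The next lemma finds a loop near a saddle-node of $g$ across which $\rho$ changes sign.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$ and $0<\delta\le K^{-C_0}$. Suppose that, in some linear coordinates $(y,w)\in\mathbb R\times\mathbb R^{n-2}$ of a chart,*
$$|g_y-\kappa(y^2-\delta^2)|\le\delta^{5/2},\qquad |g_w-Aw|\le\delta^{15/8},\qquad |\rho-\beta y|\le\delta^{3/2}$$
*on the box $|y|\le2\delta$, $|w|\le\delta^{7/4}$. Suppose also that $|\kappa|,|\beta|\ge1$ and*
$$\|A\|\le K,\qquad \sup_{a\in\mathbb R}\|(A-iaI)^{-1}\|\le K.\tag{4}$$
*Then $F$ has a loop if $\kappa\beta>0$, and a passage if $\kappa\beta<0$.*

*Proof.* Replacing $y$ by $-y$ if necessary, assume $\kappa>0$. Let $\mathcal W$ be the convex set of continuous functions $w(\tau)$ on $\mathbb R$ bounded by $\delta^{7/4}$, with the topology of locally uniform convergence. For $w\in\mathcal W$, solve $dy/d\tau=g_y(y,w(\tau))$ with $y(0)=0$.

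We have $g_y\le-\delta^2/2$ for $|y|\le\delta/2$, and $g_y>0$ for $|y|=2\delta$. So $y$ exists for all time and stays in $[-2\delta,2\delta]$. It is at least $\delta/2$ in the far past and at most $-\delta/2$ in the far future.

By (4), the resolvent of $A$ has norm at most $2K$ on the strip $|\operatorname{Re}\zeta|\le1/(2K)$ and on the circle $|\zeta|=2K$. Let $P_-,P_+$ be the stable and unstable spectral projections. Put $\mathcal G(\tau)=e^{\tau A}P_-$ for $\tau>0$ and $\mathcal G(\tau)=-e^{\tau A}P_+$ for $\tau<0$. Contour integration gives $\|\mathcal G(\tau)\|\le CK^2e^{-|\tau|/(2K)}$, so $\int\|\mathcal G\|\le CK^3\le\delta^{-1/8}$.

The map $w\mapsto\mathcal G*(g_w(y,w)-Aw)$ therefore sends $\mathcal W$ into itself. It is continuous, and its image is uniformly Lipschitz. The Schauder–Tychonoff theorem gives a fixed point, that is, a solution of $dz/d\tau=g(z)$ that stays in the box. For $n=2$ there is no $w$, and this step is unnecessary.

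Along this solution, $|\rho|\ge\delta/4$ for large $|\tau|$. The sign of $\rho$ is that of $\beta$ in the past and that of $-\beta$ in the future. By (1), $r\to0$ at both ends if $\beta>0$, and $r\to\infty$ at both ends if $\beta<0$. ∎

## 5 An Exponential Bound in the Dimension

**Theorem 2.** *There are absolute constants $C,c>0$ such that $\pi_{n,m}\le Ce^{-cn}$ for all $n,m\ge2$.*

In a given frame, the configuration of Lem. 3 is extremely unlikely. We plant it by reweighting the law of $F$, and then show that the weight, averaged over all frames, is close to $1$. The required signs are imposed by a second weight. That weight may take negative values, which lets it match many Gaussian moments and makes the error exponentially small.

We may assume that $n$ exceeds an absolute constant. Let $F,G$ be independent Kostlan fields. The symbols $\mathbb P,\mathbb E$ refer to them unless stated otherwise. We use parameters
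$$K\ge n,\qquad D\in\{1,2,\dots\},\qquad \eta=K^{-C_1},\qquad \varepsilon=\eta^2,$$
where $C_1$ is the absolute constant of Lem. 4. The field $F+\eta G$ is a positive multiple of a Kostlan field.

*Planting a Loop.* In a frame $\omega$, write $z=(s,w)\in\mathbb R\times\mathbb R^{n-2}$ and $\hat\Phi=(\Phi_2,\dots,\Phi_n)$. Name the following independent Taylor coefficients of $F$:
$$Y=(\Phi(0),\partial_s\hat\Phi(0)),\qquad \beta=\partial_s\Phi_1(0),\qquad \binom{b^\top}{A}=\partial_w\hat\Phi(0),\qquad \binom qh=\tfrac12\partial_s^2\hat\Phi(0).$$
Here $Y\in\mathbb R^{2n-1}$, $A$ is square and $q$ is a scalar. The entries of $q$ and $h$ have standard deviation $\nu=\sqrt{(m-1)/(2m)}\ge1/2$. All the others are standard. Put
$$\ell=(1,-b^\top A^{-1}),\qquad \sigma=\operatorname{sign}(-b^\top A^{-1}h),\qquad \gamma=\ell\,\hat\Phi^G(0)/|\ell|,$$
where $\hat\Phi^G$ is formed from $G$. Finally, let
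$$\xi_\omega=\sigma\cdot(\beta,q/\nu,\gamma),\qquad \Gamma=[1,2]\times[6,7]\times[-2,-1].$$
Let $\mathcal E_\omega$ be the event that (4) holds, $|Y|\le\varepsilon K$, and $M(F),M(G)\le K$.

**Lemma 4.** *If $C_1$ is large enough, then $F+\eta G$ has a loop whenever $\mathcal E_\omega$ holds and $\xi_\omega\in\sqrt D\,\Gamma$.*

*Proof.* Let $O^*$ hide factors $K^C$, with $C$ independent of $C_1$. Put $\kappa=q-\beta/\sqrt m-b^\top A^{-1}h$. The hypothesis on $\xi_\omega$ gives $\sigma\beta\ge1$, $\sigma\kappa\ge1$ and $\sigma\gamma\le-1$. Also $\ell,\kappa,\gamma=O^*(1)$. So $\delta^2=-\eta\gamma|\ell|/\kappa$ defines $\delta>0$, with $\delta^2=O^*(\eta)$ and $\eta=O^*(\delta^2)$.

Use the coordinates $(y,w)$ with $y=\ell z$. On the box of Lem. 3, $s=y+O^*(\delta^{7/4})$. By (2), the chart of $F+\eta G$ satisfies
$$\rho=\beta s+O^*(\delta^{7/4}),\qquad g=\eta\hat\Phi^G(0)+\binom{b^\top}{A}w+\binom{q-\beta/\sqrt m}{h}s^2+O^*(\delta^{11/4}).$$
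The functional $\ell$ annihilates the term linear in $w$. Hence
$$g_y=\kappa(y^2-\delta^2)+O^*(\delta^{11/4}),\qquad g_w=Aw+O^*(\delta^2).$$
For large $C_1$, Lem. 3 applies with $\kappa\beta>0$. ∎

For $|\zeta|<1$, define
$$L_{\omega,\zeta}=(1-\zeta)^{-(2n-1)/2}\exp\Big(-\frac{\zeta|Y|^2}{2(1-\zeta)}\Big)=\sum_{j\ge0}\zeta^jL_\omega^{(j)}.$$
This is the generating series of the Laguerre polynomials in $|Y|^2/2$. It converges in $L^2$, and $L^{(0)}_\omega=1$. Put $\theta=1-\varepsilon^2$ and $L_\omega=L_{\omega,\theta}$. Under the probability measure $L_\omega\,d\mathbb P$, the vector $Y$ has law $N(0,\varepsilon^2I)$, and all other coefficients keep their laws.

**Lemma 5.** $\mathbb E[L_\omega\mathbf 1_{\mathcal E_\omega^c}]\le Cn^2K^{-1/4}$.

*Proof.* Put $S=K^{1/4}$. We may assume $S\ge n^2$. Markov's inequality handles $Y$, $M(F)$, $M(G)$ and the event $\|A\|>S$. It remains to bound the least singular value $s_{\min}(A-iaI)$ when $\|A\|\le S$. Sharper estimates of this kind appear in [3].

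If $s_{\min}(A-iaI)\le d$, some column is within $d\sqrt n$ of the span of the others. Let $e$ be a unit normal to those other columns, chosen as a function of them. Then $|e^*(A-iaI)|\le d\sqrt n$. For $a=0$ and $d=2/S$, we take $e$ real, and this has total probability at most $Cn^{3/2}/S$. Outside that event, $s_{\min}\ge1/S$ for all $|a|\le1/S$.

Now fix $a$ with $1/S\le|a|\le2S$, and let $d=2S^{-4}$. Choose the phase of $e=e_1+ie_2$ so that $e_1\perp e_2$ and $|e_1|\ge|e_2|$. Taking imaginary parts gives $|A^\top e_2+ae_1|\le d\sqrt n$, which forces $|e_2|\ge1/(2S^2)$. For such an $e$, its inner product with the remaining column has conditional density at most $CS^2$ in $\mathbb C$. The probability for this $a$ is thus at most $Cn^2S^{-6}$.

Take a union bound over an $S^{-4}$-net with $O(S^5)$ points. It gives $s_{\min}\ge S^{-4}=1/K$ on this whole range, except with probability $Cn^2/S$. For $|a|\ge2S$ the bound is immediate. ∎

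*Averaging over Frames.* Let $p,v$ be the first two vectors of $\omega$. Primes refer to a second frame $\omega'$. Let $t\ge t_2$ be the singular values of $T=(p,v)^\top(p',v')$.

Consider one component of $F$, restricted to the two planes. In principal coordinates, the cross-covariance of the restrictions is $(ty_1y_1'+t_2y_2y_2')^m$. So the cross-covariance matrix of their normalized coefficients has singular values $t^{m-j}t_2^j$. Passing to orthonormal combinations cannot increase singular values. Apply this first to the pair $(F_i(p),m^{-1/2}\partial_vF_i(p))$, and then to $Y$, which is built from $n$ independent such pairs. The singular values $\varrho_1\ge\dots\ge\varrho_{2n-1}$ of $\mathbb E[YY'^\top]$ therefore satisfy
$$\varrho_i\le t^2\ \text{ for all }i,\qquad \varrho_i\le tt_2\ \text{ for }i>n.\tag{5}$$

For frames $\omega_1,\dots,\omega_k$, let $I+R$ be the joint covariance matrix of their vectors $Y$. The diagonal blocks of $R$ vanish. With $\Lambda=\operatorname{diag}(\zeta_1I,\dots,\zeta_kI)$, Gaussian integration gives
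$$\mathbb E\prod_iL_{\omega_i,\zeta_i}=\det(I+\Lambda R)^{-1/2}\tag{6}$$
for $\zeta_i\in[0,1)$ and for small complex $\zeta_i$. For two frames, it follows that $\mathbb E[L_\omega^{(j)}L_{\omega'}^{(l)}]=\delta_{jl}d_j$, where
$$\sum_jd_j\zeta^j=\prod_i(1-\zeta\varrho_i^2)^{-1/2},\qquad d_j\ge0.\tag{7}$$
In particular, $\mathbb E[L_\omega L_{\omega'}]\le\sum_j2^jd_j\le(1-2t^4)^{-n}$ for $t\le1/4$.

**Lemma 6.** *For fixed $t_0\in(0,1/4]$, with constants depending only on $t_0$,*
$$\iint_{t\le t_0}(1-2t^4)^{-n}\,d\omega\,d\omega'\le C,\qquad \iint_{t>t_0}\mathbb E[L_\omega L_{\omega'}]\,d\omega\,d\omega'\le C\varepsilon^{-10}e^{-cn}.$$

*Proof.* The density of $T\in\mathbb R^4$ is at most $n^2\Delta^{(n-5)/2}$, where $\Delta=(1-t^2)(1-t_2^2)$. So the first integral is at most $n^2\int e^{-nt^2/8}\,dT\le C$.

By (5) and (7), $\mathbb E[L_\omega L_{\omega'}]\le\Delta_\theta^{-n/2}$, where
$$\Delta_\theta=(1-\theta^2t^4)(1-\theta^2t^2t_2^2)\ge\max\{\varepsilon^4,\ (1+t^2)\Delta\}.$$
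The second integrand, multiplied by the density, is thus at most $n^2\varepsilon^{-10}(1+t_0^2)^{-(n-5)/2}$. ∎

**Lemma 7.** *The average $\bar L=\int L_\omega\,d\omega$ satisfies $\mathbb P(\bar L<1/2)\le C\varepsilon^{-10}e^{-cn}$.*

*Proof.* Write $\bar L=1+\sum_{j\ge1}\theta^j\bar L^{(j)}$, where $\bar L^{(j)}=\int L^{(j)}_\omega d\omega$. We first show that, for even $k\ge2$ and $j\ge1$ with $N=jk\le n$,
$$\mathbb E(\bar L^{(j)})^k\le(CN/n)^{N/2}.\tag{8}$$

The left side is the average, over $k$ independent frames, of the coefficient of $\prod_i\zeta_i^j$ in (6). Let $t_{il}$ be the value of $t$ for the pair $\omega_i,\omega_l$, and put $S=\sum_{i\ne l}t_{il}^4$. By (5), $\|R\|^2\le S$ and $\|R\|_{\rm HS}^2\le2nS$.

On the polydisc of radius $\frac12\sqrt{N/(nS)}$, we have $\|\Lambda R\|\le1/2$ and $\operatorname{tr}\Lambda R=0$. So the right side of (6) is holomorphic there, and
$$|\log\det(I+\Lambda R)|\le\|\Lambda R\|_{\rm HS}^2\le N/2 .$$
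By Cauchy's estimate, the coefficient has modulus at most $(CnS/N)^{N/2}$. Thus (8) follows once we prove
$$\mathbb E S^{N/2}\le(CN/n)^N,\tag{9}$$
where the expectation is now over the frames.

For a $2k\times2k$ matrix, let $[\,\cdot\,]$ be the $\ell^4$ norm of the entries outside the diagonal $2\times2$ blocks. Let $U=(U_1,\dots,U_k)$, where $U_i=(p_i,v_i)$. Then $S\le4[U^\top U]^4$.

Realize $U_i$ as the orthonormal polar factor of an $n\times2$ standard Gaussian matrix $X_i$. Then $\mathbb E[X_i\mid U_i]=aU_i$ for a scalar $a\ge c\sqrt n$. Let $X=(X_1,\dots,X_k)$, and let $X'$ be an independent copy. Two applications of Jensen's inequality, followed by the rotation $(X\pm X')/\sqrt2$, give
$$a^{4N}\,\mathbb E\big([U^\top U]^{2N}\big)\le\mathbb E\big([X^\top X-X'^\top X']^{2N}\big)\le4^N\,\mathbb E\big([X^\top X']^{2N}\big).$$
Given $X$, the function $[X^\top X']$ is $\|X\|$-Lipschitz in $X'$ and has mean at most $C\sqrt k\,\|X\|$. Since $k\le N\le n$, the last expectation is at most $(CN)^N\mathbb E\|X\|^{2N}\le(CNn)^N$. This proves (9), and hence (8).

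Let $c_0$ be a small absolute constant and $J=\lfloor c_0n\rfloor$. For $1\le j\le J$, choose an even $k$ with $2c_0n\le jk\le4c_0n$. Markov's inequality and (8) give $\mathbb P(|\bar L^{(j)}|>8^{-j})\le e^{-2c_0n}$. So these terms contribute at most $1/7$ in absolute value, except with probability $Ce^{-cn}$.

The sum of the remaining terms has second moment $\iint\sum_{j>J}\theta^{2j}d_j\,d\omega\,d\omega'$. The integrand is at most $2^{-J}(1-2t^4)^{-n}$ for $t\le1/4$, and at most $\mathbb E[L_\omega L_{\omega'}]$ otherwise. Lem. 6 and Chebyshev's inequality, with threshold $1/3$, finish the proof. ∎

*Imposing the Signs.* We now construct the second weight.

**Lemma 8.** *There is an absolute $C_2$ such that, for every $D$, some function $\psi$ supported in $\sqrt D\,\Gamma$ has the following properties. Both $|\psi|$ and $|\psi-1|$ are at most $C_2^D$. Under the standard Gaussian measure on $\mathbb R^3$, $\psi-1$ is orthogonal to all polynomials of degree at most $D$.*

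*Proof.* Let $J$ be one of the three factors of $\Gamma$, and let $P_k$ be the orthonormal Legendre polynomials on $J$. They satisfy $|P_k(x)|\le C^k(1+|x|)^k$. Let $X$ be standard normal with density $\varphi$, and put
$$\psi_J(x)=\frac{\mathbf 1_J(x/\sqrt D)}{\sqrt D\,\varphi(x)}\sum_{k\le D}P_k(x/\sqrt D)\;\mathbb EP_k(X/\sqrt D).$$
Orthonormality gives $\mathbb E[\psi_J(X)P(X)]=\mathbb EP(X)$ whenever $\deg P\le D$. On the support, $1/\varphi\le C^D$. Also $\mathbb E(1+|X|/\sqrt D)^D\le\mathbb Ee^{\sqrt D|X|}\le2e^{D/2}$. Hence $|\psi_J|\le C^D$. Take the tensor product of the three functions. ∎

Write $\Psi=\psi-1$.

**Lemma 9.** *There is an absolute $t_0\in(0,1/4]$ such that, for $t\le t_0$,*
$$\big|\mathbb E[L_\omega L_{\omega'}\Psi(\xi_\omega)\Psi(\xi_{\omega'})]\big|\le C2^{-D}\,\mathbb E[L_\omega L_{\omega'}].$$

*Proof.* Let $\mathcal Z$ be the list of the coefficients $Y,b,A,h$ in both frames. It determines $L_\omega,\ell,\sigma$ and their primed versions. We show that $X=(\beta,q/\nu,\beta',q'/\nu)$ is almost independent of $\mathcal Z$.

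We have $\beta=\langle F,H_1\rangle$ and $q/\nu=\langle F,H_2\rangle$ for the orthonormal fields
$$H_1=\sqrt m\,\langle p,x\rangle^{m-1}\langle v,x\rangle\,p,\qquad H_2=\tbinom m2^{1/2}\langle p,x\rangle^{m-2}\langle v,x\rangle^2\,v .$$
Let $\tilde v$ be the projection of $v$ onto $\{p,p',v'\}^\perp$, so that $|\tilde v-v|\le Ct$. Define
$$\tilde H_1=\sqrt m\,\big(\langle p,x\rangle^{m-1}-\langle p,p'\rangle^{m-1}\langle p',x\rangle^{m-1}\big)\langle\tilde v,x\rangle\,p,$$
$$\tilde H_2=\tbinom m2^{1/2}\langle p,x\rangle^{m-2}\langle\tilde v,x\rangle^2\,v .$$
Since $v\perp p$ and $\tilde v\perp p,p'$, we have $\|\tilde H_i-H_i\|\le Ct$, uniformly in $m$.

Both new fields vanish on the plane of $p',v'$ and have zero derivative at $p'$. The field $\tilde H_1$ vanishes at $p$ and is parallel to $p$. The field $\tilde H_2$ vanishes with its derivative at $p$ and is parallel to $v$. Hence all the functionals in $\mathcal Z$, and also $\beta'$ and $q'$, vanish on $\tilde H_1$ and $\tilde H_2$. They are therefore independent of the variables $\langle F,\tilde H_i\rangle$.

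The same holds with the frames exchanged. Consequently $\operatorname{Cov}X=I+O(t)$, and the linear function $\mathbb E[X\mid\mathcal Z]$ has $L^2$ norm at most $Ct$. Given $F$, the variables $\gamma,\gamma'$ are standard and jointly Gaussian. Their correlation is determined by $\mathcal Z$ and has modulus at most $t$. So, given $\mathcal Z$, the vector $(\xi_\omega,\xi_{\omega'})$ has law $N(\mu,I+\Sigma)$ on $\mathbb R^6$, where
$$|\mu|=|\mathbb E[X\mid\mathcal Z]|,\qquad \|\Sigma\|\le Ct .$$

Let $\phi_{\mu,\Sigma}$ be the density of this law with respect to the standard Gaussian measure. Its Hermite generating function is $y\mapsto\exp(\langle y,\mu\rangle+y^\top\Sigma y/2)$. Thus replacing $(\mu,\Sigma)$ by $(a\mu,a^2\Sigma)$ multiplies the Hermite component of degree $k$ by $a^k$.

Take $a=2C_2^2$, and take $t_0$ so small that $a^2\|\Sigma\|\le1/2$. Gaussian integration gives $\|\phi_{a\mu,a^2\Sigma}\|_2\le Ce^{a^2|\mu|^2}$. Since $\Psi\otimes\Psi$ has no components of degree at most $D$,
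$$\big|\mathbb E[\Psi(\xi_\omega)\Psi(\xi_{\omega'})\mid\mathcal Z]\big|\le C_2^{2D}a^{-D}\,Ce^{a^2|\mu|^2}=C2^{-D}e^{a^2|\mu|^2}.$$

Under the probability measure proportional to $L_\omega L_{\omega'}\,d\mathbb P$, the field $F$ is centred Gaussian with covariance at most the identity. Under this measure, $|\mu|$ is the norm of a centred Gaussian vector with second moment at most $Ct^2$. The mean of $e^{a^2|\mu|^2}$ is therefore at most $2$ when $t_0$ is small. ∎

*Proof of Theorem 2.* Put $Z=\int L_\omega\psi(\xi_\omega)\,d\omega$. By Lems. 6, 8 and 9,
$$\mathbb E(Z-\bar L)^2\le C2^{-D}+CC_2^{2D}\varepsilon^{-10}e^{-cn}.$$

Let $\mathcal N$ be the event that $F+\eta G$ is generic and admissible. By Lem. 1, $\mathbb P(\mathcal N)=\pi_{n,m}$. On $\mathcal N$ there is no loop, by Lem. 2. So Lem. 4 gives $\psi(\xi_\omega)\mathbf 1_{\mathcal E_\omega}=0$ for every $\omega$, and Lem. 5 gives
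$$\mathbb E[|Z|\mathbf 1_{\mathcal N}]\le CC_2^Dn^2K^{-1/4}.$$

At least one of $\bar L<1/2$, $|Z-\bar L|>1/4$ and $Z\ge1/4$ always holds. Using Lem. 7 and $\varepsilon^{-10}=K^{20C_1}$, we obtain
$$\pi_{n,m}\le C\big(2^{-D}+C_2^{2D}K^{20C_1}e^{-cn}+C_2^Dn^2K^{-1/4}\big).$$
Choose $K=e^{c_1n}$ with $20C_1c_1=c/2$. Then choose $D=\lceil c_2n\rceil$ with $c_2>0$ small enough. All three terms decay exponentially. ∎

## 6 Large Degree and Homogenized Systems

We now fix $n$ and let $m$ grow. In this regime, every local pattern occurs with overwhelming probability.

**Lemma 10.** *Let $\delta>0$ be small enough in terms of $n$. Let $\Phi^*=(\rho^*,g^*)$ be a fixed polynomial map of degree at most $3$. Except with probability $C'e^{-c'm^{(n-1)/2}}$, some frame satisfies $|(\rho,g)-\Phi^*|\le\delta^{7/2}$ on $|z|\le3\delta$. The constants $C',c'$ depend only on $n$, $\delta$ and $\Phi^*$.*

*Proof.* We may assume that $m$ is large. It then suffices to find a frame in which the error $\sup_{|z|\le3\delta}|\Phi-\Phi^*|$ is at most $\delta^{7/2}/2$.

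Call a frame good if this error is at most $\delta^{7/2}/4$. By (2), the terms of degree at least $4$ contribute at most $\delta^{7/2}/8$ with probability at least $1/2$. The other coefficients are independent of these and have variances in $[1/27,1]$. So each frame is good with probability at least some $p_0>0$ independent of $m$.

Choose $N\ge c_nm^{(n-1)/2}$ frames whose first vectors span lines at mutual angles at least $1/\sqrt m$. The set $\mathcal A$ of fields with at least $p_0N/2$ good frames has probability at least $p_0/2$. Let $\mathcal B$ be the set of fields whose error exceeds $\delta^{7/2}/2$ in all $N$ frames.

Suppose $F\in\mathcal A$ and $F+H\in\mathcal B$. Each good frame of $F$ yields a unit vector $y_i$ with $|H(y_i)|\ge c'$. The corresponding lines are at mutual angles $\vartheta_{il}\ge1/(2\sqrt m)$. The Gram matrix of the evaluations at these points has entries $\langle y_i,y_l\rangle^m$, of modulus at most $e^{-m\vartheta_{il}^2/2}$. By separation, its absolute row sums are at most $C_n$. Hence
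$$C_n\|H\|^2\ge\sum_i|H(y_i)|^2\ge c'N .$$
Gaussian concentration gives $\mathbb P(\mathcal B)\le(2/p_0)e^{-c'N}$. ∎

**Theorem 3.** *For all $n,m\ge2$,*
$$e^{-C_nm^{(n-1)/2}}\le\pi_{n,m}\le C_ne^{-c_nm^{(n-1)/2}}.$$
*The lower bound holds already for polynomials $B$ of degree at most two.*

*Proof.* For the upper bound, apply Lem. 10 with $\rho^*=s$ and $g^*=(s^2-\delta^2,w)$. Lem. 3, with $A=I$ and $K=2$, gives a loop. Lems. 1 and 2 then apply.

For the lower bound, let $h=F_1$ if $m$ is even, and $h=\langle x,F\rangle$ if $m$ is odd. Then $h$ is a scalar Kostlan form of even degree, so its covariance is nonnegative. By the scalar version of (2), $h$ is negative on a given spherical cap of radius $c_n/\sqrt m$ with probability at least an absolute constant. Cover the sphere with $C_nm^{(n-1)/2}$ such caps. By Slepian's inequality, $h<0$ on the sphere with probability at least $e^{-C_nm^{(n-1)/2}}$.

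On this event, take $B=x_1-R$ for even $m$, and $B=|x|^2-R$ for odd $m$. For any lower-order terms and any $\lambda<0$, we have $\mathfrak L_fB\le\lambda B$ once $R$ is large. ∎

Together, Thms. 2 and 3 give $\pi_{n,m}\to0$ as $n+m\to\infty$.

We next show that, for large degree, the failure comes from the template and the unbounded domain. As in [19, Sect. 5], a function $b$ on $\mathbb R^{n+1}$ is a certificate of the *homogenized system* exactly when $b(1/u,x/u)$ satisfies (3). Balls are closed and have positive radius.

**Theorem 4.** *With probability at least $1-C_ne^{-c_nm^{(n-1)/2}}$, a Kostlan field $F$ has the following property. For every $f$ with $\deg(f-F)<m$, every $\lambda_0<0$ and every ball $\mathcal I$, there is a ball $\mathcal U$ such that:*

1. *over $\mathbb R^n$, the system and the homogenized system have $\mathcal C^1$ certificates of rate $\lambda_0$;*
2. *over every bounded domain containing $\mathcal I\cup\mathcal U$, there is a polynomial certificate of rate $\lambda_0$;*
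3. *over $\mathbb R^n$, there is no certificate in $\mathcal S$, of any rate;*
4. *over $\mathbb R^n$, if $n\ge3$, the homogenized system has no polynomial certificate, of any rate.*

*Proof.* Assume that $F$ is generic. By Lem. 10, we may also assume that each of the following patterns occurs in some frame.

- (a) $\rho^*=\pm s$ and $g^*=(s^2-\delta^2,w)$. By Lem. 3, these give a loop and a passage.
- (b) $\rho^*=-1$ and $g^*=z$.
- (c) For $n\ge3$, $\rho^*=0$ and $g^*=((\delta^2-|\zeta|^2+i)\zeta,-w)$, where $z=(\zeta,w)\in\mathbb C\times\mathbb R^{n-3}$. The compact set $\{\delta/2\le|\zeta|\le2\delta,\ |w|\le\delta\}$ is then forward invariant under $g$ and contains no zero of $g$.

Item 3 follows from the loop and Lem. 2, for any $\mathcal U$.

For items 1 and 2, work in the frame of (b), where $r=x_1$. The lower-order terms of $f$ change $(\rho,g)$ by $O(1/r)$. Take $R$ large. For $r\ge R$ and $|z|\le3\delta$, we have $\dot r\le-r^2/4$, and $|z|$ increases whenever $|z|\ge\delta$.

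Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. Put $W=8(1-R/r)^2\chi(|z|)$ for $x_1>R$, and $W=0$ elsewhere. Then $W$ is $\mathcal C^1$, and $\mathfrak L_fW\le-\frac R2W\le\lambda_0W$ for large $R$. So $B=W-1$ satisfies
$$\mathfrak L_fB-\lambda_0B\le\lambda_0<0\quad\text{on }\mathbb R^n .$$
For large $R$, $B=-1$ on $\mathcal I$. At $r=2R$, $z=0$ we have $B=1$. Let $\mathcal U$ be a ball about this point on which $B\ge1/2$.

In the variables $(y_0,y)=(1/u,x/u)$, we have $1/r=y_0/y_1$ and $z=\sqrt m\,(y_2,\dots,y_n)/y_1$. On the support of $W$, $y_1$ is bounded away from zero. A cutoff in $y_1$ therefore gives $b\in\mathcal C^1(\mathbb R^{n+1})$ with $B=b(1/u,x/u)$, which proves item 1. All inequalities in (3) are strict for $B$, so polynomial approximation in $\mathcal C^1$ on a large ball proves item 2.

For item 4, suppose that $B=b(1/u,x/u)$ satisfies (3) with $b$ a polynomial of degree $d$. Let $V_0(x)=b(0,x/|x|)$. The scaling argument of Lem. 2 gives $\mathfrak L_FV_0\le0$. In the chart of (c), $V_0$ depends only on $z$. It therefore equals a constant $a$ on the limit set of a trapped orbit, and this limit set contains a nonconstant orbit. Genericity, applied to $|x|^d(V_0-a)$, gives $V_0\equiv a$. Thus $B\to a$ at infinity.

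The function $u^d(B-a)$ is a nonzero element of $\mathcal S$. So $B-a$ has a nonzero leading term $V=(P+|x|Q)/|x|^d$, homogeneous of negative degree. Suppose that $\mathfrak L_fB\le0$ outside a compact set. Then $\mathfrak L_FV\le0$. Since $V$ tends to $0$ at both ends of the passage, it vanishes along it, contrary to genericity.

Hence $\lambda B>0$ at arbitrarily distant points, so $\lambda\ne0$ and $\lambda a\ge0$. If $\lambda B$ were negative somewhere, it would attain a negative minimum. There we would have $0=\mathfrak L_fB\le\lambda B<0$, which is impossible. So $\lambda B\ge0$ everywhere. As $B>0$ on $\mathcal U$, we get $\lambda>0$ and $B\ge0$. Then $B=0$ on the ball $\mathcal I$, and $B\equiv0$ by analyticity. This contradicts $B>0$ on $\mathcal U$. ∎

## 7 Conclusion

The completeness results of [19] cannot be extended to an existence theorem for typical systems. For Kostlan leading parts over $\mathbb R^n$, the set of certificates they characterize is empty except with probability exponentially small in the dimension. In fixed dimension, we determined the order of the exponent as the degree grows. No better Positivstellensatz or SDP solver can change these bounds.

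The results concern constant rates and random leading parts. They do not cover state-dependent rates, or structured families of measure zero such as energy-preserving nonlinearities. We proved the comparison with $\mathcal C^1$ certificates only in fixed dimension. We do not know whether the decay in Thm. 2 is optimal.
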